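\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd,listings,booktabs}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newcommand{\den}[1]{\llbracket #1\rrbracket}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{question}{Question}
\title{A Dichotomy for Learning Possible-World Meanings from Assertions:\\
Which Finite Logics Can Be Emulated Efficiently?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a system learn what expressions mean by finding out only which equality
assertions pass? We determine when this can be done efficiently for
compositional languages with variable binding and finitely many possible
worlds. In our setting, values come from a fixed finite set, words have bounded
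arity and act within each world, and an assertion passes if it holds in every
world. Fix any connectives that all worlds can express, and leave the remaining
words arbitrary. Exactly one of two things happens. Suppose that the connectives
can turn every contrast between two values into a pair of values on which both
``and'' and ``or'' are expressible. Then meaning can be emulated exactly in time
polynomial in the number of words and the number $k$ of worlds, without knowing
which words are the connectives. The emulator also narrows the worlds down to
polynomially many candidates. Otherwise, emulation requires
$2^{k^{\Omega(1)}}$ queries in the worst case, and even unlimited queries can
leave that many candidates. Finally, we show that the query barrier belongs to
yes-or-no supervision. If the oracle reports in how many worlds an assertion
holds, all of these languages can be emulated in polynomial time.
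\end{abstract}

\section{Introduction}

A language model is trained on what people write, with no view of the situations
they write about. \citet{bk} argued that meaning is out of reach for such a
learner. A common reply is that writers tend to say true things. A unit test
reports that two pieces of code have the same value, and an identity statement
in English does the same for two noun phrases. Perhaps enough of these reports
can stand in for the world.

\citet{mgss} made the reply precise. They gave a learner an oracle for equality
assertions and asked it to \emph{emulate} the language, that is, to build
representations from which equivalence can be decided. They proved that this is
possible when denotations never depend on context, and exhibited a
context-dependent class where it is not. They also extended the oracle to a
speaker who entertains several possible worlds, and asked which other linguistic
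properties govern emulation. Later work tested the role of context dependence
experimentally \citep{wu}, extracted entailment from the ideal text distribution
of Gricean speakers \citep{mwl}, and bounded how well intended meaning can be
decoded from an utterance \citep{cc}. None of these results classifies the
languages whose meanings can be acquired from assertions at a feasible cost.

Cost is where grounding can make a large difference. Consider a speaker with $n$
words and $k$ possible worlds, each with a few semantic values. A grounded
learner can inspect the worlds and write down their $O(nk)$ table entries. An
ungrounded learner who hears that an assertion fails is not told which world
refuted it. The number of distinct meanings can be exponential in $k$, so
enumerating canonical forms, as \citet{mgss} do, or treating meanings as
automaton states \citep{angluin87}, takes exponential time. When can the learner
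do better?

We answer this question for every finite set of connectives on a finite set of
values, with the other words arbitrary and of bounded arity. We call the
connectives \emph{articulate} if any contrast between two values can be
converted into a pair of values that supports both conjunction and disjunction.
Articulate connectives permit exact emulation in polynomial time
(Section~\ref{sec:positive}). The learner need not know the meaning of any word,
and the worlds may even disagree about which words are the connectives. For all
other connectives, emulation needs $2^{k^{\Omega(1)}}$ queries
(Section~\ref{sec:general}). The same condition decides whether assertions leave
polynomially or $2^{k^{\Omega(1)}}$ many candidates for the speaker's worlds.
Thus, in this setting, the classes that can be emulated cheaply are exactly
those whose worlds can nearly be recovered. We then discuss natural language,
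and show that assertion \emph{frequencies} remove the query barrier altogether
(Section~\ref{sec:nl}).

Our main tool is tame congruence theory \citep{hm}, a structure theory for
finite algebras. Algebraic classifications are known for other learning
problems, such as learning a hidden relation \citep{immvw} or a hidden formula
\citep[see][]{btgm}. When the target is a formula, richer connectives make
learning harder. Here they make it easier, because the learner uses the language
to phrase its questions.

\section{Preliminaries}

\subsection{Meaning}

A \emph{vocabulary} $\Sigma$ is a set of $n$ words, each with an arity of at
most $r$. We fix $r\ge2$ throughout. Words of arity zero are \emph{names}.
\emph{Expressions} are terms built from words and variables, and are
\emph{closed} if they contain no variables. A \emph{context} $\kappa$ is a list
of assignments
\[
 x_1:=e_1;\ \dots;\ x_j:=e_j,
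\]
in which each $e_i$ uses only previously assigned variables. An expression is
\emph{valid} in $\kappa$ if $\kappa$ assigns all of its variables.

A \emph{world} $w$ consists of a finite nonempty set $Y_w$ of values and, for
each word, an operation on $Y_w$ of the right arity. Evaluation gives a
denotation $\den{e\mid\kappa}^w$. We omit $\kappa$ when $e$ is closed. We require
every value to be denoted by some closed expression, and we identify worlds that
differ only by a renaming of values.

A \emph{language} $L$ is a nonempty set of $k<\infty$ worlds over one
vocabulary. The meaning of an expression is its intension
\[
 \den{e\mid\kappa}_L=\bigl(\den{e\mid\kappa}^w\bigr)_{w\in L}.
\]
Because variables take their values from the context, these languages are in
general not strongly transparent in the sense of \citet{mgss}.

\subsection{Articulate Logics}

A \emph{logic} $S$ is a finite algebra: a finite set $Y$ with finitely many
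operations, its \emph{connectives}, which we take to have arity at most $r$. An
operation is \emph{definable} if it is obtained by composing connectives,
projections and constants. Algebraists call these polynomial operations. Every
world is itself a logic. Since all its values are denoted, its definable
operations are exactly those computed by expressions with variables.

\begin{definition}[Logical pair]
Two distinct values, written $0$ and $1$, form a \emph{logical pair} if some
definable binary operation acts on $\{0,1\}$ as $\wedge$ and another acts on it
as $\vee$.
\end{definition}

The order of the two values is immaterial.

\begin{definition}[Articulate logic]
A logic is \emph{articulate} if, for all values $a\ne b$, there is a definable
binary operation $f$ such that $f(a,b)$ and $f(b,a)$ form a logical pair.
\end{definition}

\paragraph{Example}
Take three degrees of truth $0<\frac12<1$. With connectives $\min$ and $\max$,
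any two values already form a logical pair, so $f(x,y)=x$ works. With $\min$
alone there is no logical pair.

\medskip
A world \emph{extends} $S$ if its value set is $Y$ and every connective of $S$
is definable in it. Let $\mathcal L(S)$ be the class of languages all of whose
worlds extend $S$. Thus $S$ is a guarantee of expressive power, and the other
words may mean anything. A world that extends an articulate logic is articulate.

\subsection{Assertion Queries}

We use the universally quantified oracle of \citet[Appendix~A]{mgss}. It models
a speaker who accepts an assertion when it holds in every world she considers
possible.\footnote{They also collapse a tuple of truth values into its
conjunction. We keep the tuple, since that is the object whose equality the
oracle reports.}

\begin{definition}[Assertion oracle]
For $e,e'$ valid in $\kappa$, let $\aleph_L(e,e'\mid\kappa)=1$ if
$\den{e\mid\kappa}_L=\den{e'\mid\kappa}_L$, and $0$ otherwise. In the first
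case the assertion \emph{passes}.
\end{definition}

By substitution, every assertion is equivalent to one between closed
expressions. A world $v$ is \emph{compatible} with $L$ if every passing
assertion holds in $v$. Equivalently, adding $v$ to $L$ would change no answer
of the oracle. The compatible worlds are those that no number of queries can
rule out.

\subsection{Tolerances and Congruences}

A \emph{tolerance} of a logic is a reflexive, symmetric relation preserved by
its connectives: related arguments give related results. It is then preserved by
all definable operations. A \emph{congruence} is a transitive tolerance. Either
is \emph{nontrivial} if it is not equality. If $h:B\to A$ is a surjective
homomorphism, each definable operation of $A$ \emph{lifts} to one of $B$, by
replacing its constants with preimages.

\section{Research Question: When Is Emulation Efficient?}

We add a resource bound to the definition of \citet{mgss}. An encoder $\mu$ may
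query the oracle. A decoder $\delta$ may not, and must handle every context.

\begin{definition}[Efficient emulation]\label{def:emulation}
An \emph{emulator} for a class $\mathcal L$ is an oracle Turing machine $\mu$
and a Turing machine $\delta$, both given the vocabulary, such that for all
$L\in\mathcal L$, all $\kappa$, and all $e,e'$ valid in $\kappa$,
\[
 \delta\bigl(\mu_L(e),\mu_L(e')\mid\kappa\bigr)=\aleph_L(e,e'\mid\kappa).
\]
It is \emph{efficient} if both machines run in time polynomial in $n$, $k$ and
the lengths of their inputs. A \emph{randomized} emulator need only satisfy each
instance of the equation with probability $2/3$.
\end{definition}

For a given vocabulary, $\mathcal L(S)$ has finitely many members, so an
emulator always exists. Only its cost is in doubt.

\begin{question}
For which logics $S$ does $\mathcal L(S)$ have an efficient emulator?
\end{question}

\begin{theorem}[Dichotomy]\label{thm:main}
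Fix the arity bound $r\ge2$ and a finite logic $S$.
\begin{enumerate}
\item[(a)] If $S$ is articulate, then $\mathcal L(S)$ has an efficient
deterministic emulator, which is not given $k$. Only $k^{O(1)}$ worlds extending
$S$ are compatible with any $L\in\mathcal L(S)$ with $k\ge2$, and the emulator
finds all of them.
\item[(b)] Otherwise, there is $\varepsilon>0$ such that, for all large $k$, the
following hold among languages in $\mathcal L(S)$ with at most $k$ worlds and
$O(k)$ words.
\begin{enumerate}
\item[(i)] Every emulator, even a randomized one with unlimited computation,
needs at least $2^{k^\varepsilon}$ queries in the worst case to encode a single
variable.
\item[(ii)] Some language is compatible with at least $2^{k^\varepsilon}$ worlds
extending $S$.
\end{enumerate}
\end{enumerate}
All constants depend only on $S$ and $r$.
\end{theorem}

\section{Articulate Logics}\label{sec:positive}

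We prove more than part (a). The learner is not told $S$, and it finds the
articulate worlds even when they are mixed with worlds of other kinds.

\begin{theorem}\label{thm:list}
Fix $m,r\ge2$. There is a deterministic algorithm that, given $\Sigma$ and
access to $\aleph_L$ for any language whose worlds have at most $m$ values,
lists exactly the articulate worlds with at most $m$ values that are compatible
with $L$. There are $O(k^{\binom m2})$ of them, and the running time is
polynomial in $n$ and $k$.
\end{theorem}

In this section all worlds have at most $m$ values, and \emph{bounded} means
bounded by a function of $m$ and $r$.

The idea is easiest to see with known classical connectives. To test a candidate
world $v$, conjoin the facts that describe it and assert that the conjunction is
false. The speaker objects exactly when $v$ is possible. Our difficulty is that
the words which mean ``and'' and ``or'' in $v$ may mean anything in the other
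worlds. The first lemma shows that iterating them still has a predictable
effect. Its argument comes from the analysis of Boolean and lattice minimal sets
in \citet[Chapter~4]{hm}.

\begin{lemma}\label{lem:collapse}
Let $h:B\to A$ be a surjective homomorphism of finite algebras, and let $0,1$ be
a logical pair of $A$. Put $O=h^{-1}(0)$ and $I=h^{-1}(1)$. Some definable unary
operation of $B$ maps $O$ to a single element of $O$ and $I$ to a single element
of $I$.
\end{lemma}

\begin{proof}
Call a definable unary operation \emph{faithful} if it maps $O$ into $O$ and $I$
into $I$. The identity is faithful. Choose a faithful $f$ for which
$U=f(O\cup I)$ is as small as possible. Every faithful $g$ is injective on $U$,
since otherwise $g\circ f$ would have a smaller image.

Let $\sqcap$ be a lift of the operation acting as $\wedge$, and put
$\sigma_y(x)=f(x\sqcap y)$. For $y\in I$, the map $\sigma_y$ is faithful and
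sends $U$ into $U$, so it permutes $U$. For $y\in O$, it sends $O\cup I$ into
$O$. Fix $u\in U\cap I$, and define
\[
 g(y)=\sigma_y^{\,|U|!}(u).
\]
This is a definable operation of $y$. It maps $O$ into $O$ and all of $I$ to
$u$. It is therefore faithful, hence injective on $U$, which forces
$|U\cap I|=1$. The same argument with $\vee$ gives $|U\cap O|=1$. So $f$ has the
required property.
\end{proof}

Fix a world $v$ and a logical pair $0,1$ of $v$. A \emph{challenge} for this
pair is a closed assertion $s=t$ with $\den{s}^v=0$ and $\den{t}^v=1$. Any
passing challenge rules out $v$. There are infinitely many challenges, but one
of them does the work of all.

A \emph{core} of $v$ is a subset $\Sigma_0\subseteq\Sigma$ containing one word
for each distinct operation that a word denotes in $v$. It has bounded size.
Restricting $v$ to a core changes neither the denoted values nor the definable
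operations.

\begin{lemma}[Weakest challenge]\label{lem:weakest}
Given $v$ and a logical pair, one can construct in time $n^{O(1)}$ a challenge
that holds in every world in which any challenge for that pair holds.
\end{lemma}

\begin{proof}
We first show how to merge two challenges. Let $\Sigma_0$ be a core of $v$. Let
$B$ be the algebra of expressions over $\Sigma_0$ in four variables
$x_1,y_1,x_2,y_2$, where two expressions are identified if they agree under
every interpretation of $\Sigma_0$ and of the variables on at most $m$ values.
This algebra embeds in a product of boundedly many algebras of size at most $m$,
so it has bounded size.

Evaluating in $v$ with $x_i\mapsto0$ and $y_i\mapsto1$ maps $B$ homomorphically
onto the restriction of $v$ to $\Sigma_0$. Lemma~\ref{lem:collapse} gives a
definable operation $f$ of $B$ and elements
\[
 P=f(x_1)=f(x_2),\qquad Q=f(y_1)=f(y_2)
\]
that evaluate to $0$ and $1$, respectively. Expressions for $P$ and $Q$ can be
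found by a bounded search.

Given challenges $s_1=t_1$ and $s_2=t_2$, substitute $s_i$ for $x_i$ and $t_i$
for $y_i$ in the assertion $P=Q$. The result is a challenge. In any world $u$,
evaluation after this substitution is a homomorphism from $B$. If $s_i=t_i$
holds in $u$, this homomorphism identifies $x_i$ with $y_i$, and so identifies
$f(x_i)=P$ with $f(y_i)=Q$. Thus the merged challenge holds wherever either
original challenge does.

Next, only short challenges matter. For any world $u$, consider the set of pairs
$(\den{e}^v,\den{e}^u)$ attained by closed expressions of height at most $j$.
These sets increase with $j$, each determines the next, and they have at most
$m^2$ elements. Every attainable pair is therefore attained at height at most
$m^2$. So if some challenge holds in $u$, then one of height at most $m^2$ does.

There are $n^{O(1)}$ challenges of this height, and there is at least one. Merge
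them all along a balanced binary tree. The tree has depth $O(\log n)$, and each
level multiplies the size by a bounded factor. The result has size $n^{O(1)}$.
\end{proof}

\begin{lemma}\label{lem:test}
An articulate world $v$ is compatible with $L$ if and only if, for each of its
logical pairs, the weakest challenge does not pass.
\end{lemma}

\begin{proof}
Challenges are false in $v$, so none passes if $v$ is compatible.

Conversely, suppose that a closed assertion $e=e'$ passes, but its sides have
values $a\ne b$ in $v$. Choose an expression $f(x,y)$ such that $f(a,b)$ and
$f(b,a)$ form a logical pair of $v$. Then $f(e,e')=f(e',e)$ is a challenge for
that pair. It holds in every world of $L$, since $e$ and $e'$ agree there. By
Lemma~\ref{lem:weakest}, the weakest challenge holds in every world of $L$ too.
\end{proof}

Reversing a pair only reverses its challenges, so this test takes at most
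$\binom m2$ queries.

\begin{figure}[t]
\begin{lstlisting}
def survives(v, asserteq):
    return not any(asserteq(*weakest_challenge(v, pair))
                   for pair in logical_pairs(v))

def list_worlds(vocab, asserteq):
    found = set()
    for core, seed in articulate_seeds(vocab):
        alive = [seed] if survives(seed, asserteq) else []
        for word in vocab - core:
            alive = [u for v in alive for u in extensions(v, word)
                     if survives(u, asserteq)]
        found.update(alive)
    return found
\end{lstlisting}
\caption{The algorithm of Theorem~\ref{thm:list}. A seed is an articulate world
over a bounded subset of the vocabulary. \texttt{extensions} tries every table
for one more word, on the same set of values.}
\label{fig:list}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
We begin with the count. Let $v$ be articulate and compatible with $L$, with at
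least two values. For each logical pair, choose a world of $L$ in which its
weakest challenge is false. These choices form a set $L'\subseteq L$ of at most
$\binom m2$ worlds. By Lemma~\ref{lem:test}, $v$ is compatible with $L'$. Hence
$\den{e}_{L'}$ determines $\den{e}^v$, and $v$ is a quotient of the algebra of
meanings of $L'$. That algebra has bounded size, and so has boundedly many
quotients. There are $O(k^{\binom m2})$ choices of $L'$, which proves the count.

The algorithm is shown in Figure~\ref{fig:list}. It tries every subset
$\Sigma_0$ small enough to be a core, and every articulate world over
$\Sigma_0$. This gives $n^{O(1)}$ seeds. For each seed it adds the remaining
words one at a time, tries all their tables, and discards the candidates that
fail the test. Adding words on the same value set keeps a candidate an
articulate world.

At a stage with vocabulary $\Sigma'$, restrict each world of $L$ to $\Sigma'$
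and to the values still denoted. This gives a language with at most $k$ worlds,
whose oracle is the restriction of $\aleph_L$. Lemma~\ref{lem:test} and the
count apply to it. So the survivors are exactly the candidates compatible with
it, and there are $O(k^{\binom m2})$ of them, even counting different labelings
of the values. The total time is polynomial.

Every output is articulate and compatible with $L$. Conversely, if $v$ is
articulate and compatible, then its restriction to a core is a seed, and all the
larger restrictions of $v$ survive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Run the algorithm with $m=\max(2,|Y|)$, and let $V$ be its output. Every world of
$L$ lies in $V$, and every world of $V$ is compatible with $L$. So
$\aleph_V=\aleph_L$. Let $\mu_L(e)=(e,V)$. The decoder evaluates the assignments
of $\kappa$ in order in each world of $V$, and then compares $e$ with $e'$.
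\end{proof}

With two values, $L'$ is a single world. If all worlds of $L$ are articulate,
the algorithm then returns precisely those worlds and the one-valued world.

The counting argument is a relative of J\'onsson's lemma \citep{jonsson}.
Merging challenges is a local form of the property that unions of solution sets
of equations are again solution sets \citep{abr}. Here, however, the worlds need
not share any algebraic laws.

\section{General Case}\label{sec:general}

Now let $S$ be any logic that is not articulate. We will find two values on
which it can express only a little more than parities, or only a little more
than conjunctions. We then show that both situations defeat a learner.

\subsection{Local Structure}

The only substantial result we import is the following. It combines
Theorems~2.8 and~2.11 with Corollaries~4.11 and~5.2 of \citet{hm}, and rests on
a theorem of \citet{palfy}.

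\begin{fact}\label{fact:tct}
Let $\theta$ be a minimal nontrivial congruence of a finite algebra $A$. There
are a definable unary operation $\pi$ with $\pi\circ\pi=\pi$, and a set $N$ of
at least two elements that is the intersection of $\pi(A)$ with one
$\theta$-class, with the following properties.

Any two distinct $\theta$-related elements are sent to two distinct elements of
$N$ by some definable unary operation. Moreover, call an operation on $N$
\emph{induced} if it is the restriction of a definable operation preserving $N$.
Then one of four cases holds.
\begin{description}
\item[Unary.] Every induced operation depends on at most one argument.
\item[Affine.] $N$ is a vector space over a finite field, and the induced
operations are the maps $c+\sum_i\lambda_ix_i$.
\item[Conjunctive.] $|N|=2$ and, for a suitable labeling, the induced operations
are the constants and the conjunctions of arguments.
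\item[Logical.] $N$ is a logical pair.
\end{description}
\end{fact}

The fact cannot simply be applied to $S$, because the obstruction may be visible
only in a quotient of $S$. The oracle compares values in $S$ itself, and could
reveal more than the quotient does. We control this extra information by
starting from a minimal \emph{tolerance}.

\begin{lemma}\label{lem:cube}
If $S$ is not articulate, there is a constant $C$ such that, for every $\ell$,
there are distinct worlds $w_z$, $z\in\{0,1\}^\ell$, which extend $S$ and share
a vocabulary of $\ell+O(1)$ words. One of the following holds for all $\ell$.
\begin{enumerate}
\item[(A)] For a fixed prime $p$, the truth of each assertion in $w_z$ is a
function of $C$ linear forms in $z$ modulo $p$. Every equation
$\lambda\cdot z\equiv c\pmod p$ with a solution in $\{0,1\}^\ell$ is expressed by
an assertion.
\item[(B)] The truth of each assertion in $w_z$ is a function of $C$
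conjunctions $\bigwedge_{i\in X}z_i$. For every nonempty $X$, the equation
$\bigwedge_{i\in X}z_i=0$ is expressed by an assertion.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Choosing two values.}
For $a\ne b$, the pairs $(f(a,b),f(b,a))$ with $f$ definable form a nontrivial
tolerance. Since $S$ is not articulate, one of these tolerances contains no
logical pair. Choose a minimal nontrivial tolerance $\tau$ inside it.

Let $\beta$ be the congruence generated by $\tau$, and let $\alpha$ be maximal
among the congruences strictly below $\beta$. Then $\tau\not\subseteq\alpha$.
The tolerance $\tau\cap\alpha$ is thus strictly smaller than $\tau$, so
\begin{equation}\label{eq:disjoint}
 \tau\cap\alpha\ \text{is equality}.
\end{equation}
Write bars for passage to $\bar S=S/\alpha$. The congruence
$\theta=\beta/\alpha$ is minimal nontrivial in $\bar S$. Let $\pi$ and $N$ be
given by Fact~\ref{fact:tct}.

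Take distinct $\tau$-related values. By \eqref{eq:disjoint}, their images are
distinct and $\theta$-related. Some definable operation sends these images to
distinct elements of $N$. Applying a lift of it gives $\tau$-related values of
$S$, which we call $0$ and $1$, with $\bar0\ne\bar1$ in $N$.

The logical case is impossible. In that case, apply Lemma~\ref{lem:collapse} to
$S\to\bar S$, obtaining $f$. Lifts of $\wedge$ and $\vee$, followed by $f$, act
as $\wedge$ and $\vee$ on $\{f(0),f(1)\}$. This would be a logical pair in
$\tau$.

\emph{Operations on the cube.}
Let $F$ be a definable operation of $S$, of any arity $j$. Its values on
$\{0,1\}^j$ are pairwise $\tau$-related. By \eqref{eq:disjoint},
\begin{equation}\label{eq:levels}
 F(z)=F(z')\iff\bar F(\bar z)=\bar F(\bar z')
 \qquad\text{for all }z,z'\in\{0,1\}^j.
\end{equation}
The set $\bar F(N^j)$ lies in one $\theta$-class $K$. For each two distinct
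elements of $K$, choose a definable $g$ sending them to distinct elements of
$N$. Then $g$ maps $K$ into the $\theta$-class of $N$. The operation $\pi$ fixes
$N$ and maps that class into $N$. So $\pi\circ g\circ\bar F$ restricts to an
induced operation, and the maps $\pi\circ g$ separate the points of $K$. With
\eqref{eq:levels}, this gives
\begin{equation}\label{eq:few}
 \text{on }\{0,1\}^j,\ F\text{ is a function of at most }|Y|^2
 \text{ induced operations of }\bar z.
\end{equation}

\emph{The worlds.}
Take a word for each connective of $S$ and a name for each value, with the same
meanings in all worlds. Add names $c_1,\dots,c_\ell$, and let $c_i$ denote $z_i$
in $w_z$. The worlds are distinct because all values have fixed names. Each side
of a closed assertion is a definable operation applied to $z$. We take
$C=2|Y|^3$.

In the conjunctive case, exchange $0$ and $1$ if necessary to match the
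labeling. The first claim of (B) follows from \eqref{eq:few}. For the second,
lift the conjunction over $X$ to an operation $F$. By \eqref{eq:levels},
equating $F(c_1,\dots,c_\ell)$ with the name of $F(0,\dots,0)$ says exactly that
the conjunction is $0$.

In the affine case, let $p$ be the characteristic. Read each $z_i$ as an
integer, so that $\bar z_i=\bar0+z_i(\bar1-\bar0)$. On the cube, an induced
operation has the form $c+\sum_i z_ig_i$ with $g_i\in N$. It is determined by at
most $\dim_{\mathbb F_p}N\le|Y|$ linear forms modulo $p$, so \eqref{eq:few}
gives the first claim of (A). For the second, lift the induced operation
$\bar0+\sum_i\lambda_i(x_i-\bar0)$ to $F$. By \eqref{eq:levels}, $F$ has the same
level sets on the cube as $\lambda\cdot z$ modulo $p$. Equate it with the name
of the appropriate value.

In the unary case we add one binary word. Define $\chi(x)=1$ if
$\pi(\bar x)=\bar1$, and $\chi(x)=0$ otherwise. In every world, let $x\oplus y$
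denote the exclusive or of $\chi(x)$ and $\chi(y)$, regarded as a value in
$\{0,1\}\subseteq Y$. Since $\chi$ fixes $0$ and $1$, this word expresses every
parity equation.

It remains to check that $\oplus$ adds no further power. Let $F$ be definable in
$S$. If $\chi\circ F$ is not identically $0$ on the cube, then $\pi\circ\bar F$
takes a value in $N$ on $N^j$. It therefore preserves $N$, and depends there on
at most one argument. So, on the cube, $\chi\circ F$ is always a constant, a
coordinate, or a negated coordinate. By induction, every closed expression now
denotes $F(b_1(z),\dots,b_j(z))$, where $F$ is definable in $S$ and the $b_i$
are affine functions over $\mathbb F_2$. Indeed, names have this form,
connectives preserve it, and $\oplus$ turns two such expressions into a single
affine function. By \eqref{eq:few}, $F$ depends on at most $|Y|^2$ of the $b_i$.
Thus (A) holds with $p=2$.
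\end{proof}

\subsection{Lower Bounds}

Variable binding forces an emulator to learn the whole oracle. In the context
$x:=s;\ y:=t$, the decoder must decide an arbitrary closed assertion $s=t$ from
the encodings of $x$ and $y$ alone.

\begin{lemma}\label{lem:identify}
Fix a vocabulary and a bound $k$ on the number of worlds. Suppose a randomized
emulator for $\mathcal L(S)$ always encodes each of $x$ and $y$ with at most $q$
queries. Then some procedure makes $O(nkq)$ queries and identifies the function
$\aleph_L$ with probability at least $2/3$.
\end{lemma}

\begin{proof}
There are $2^{O(nk)}$ candidate languages. For each two with different oracles,
fix a closed assertion on which they differ. Repeat the encoding of $x$ and $y$
independently $O(nk)$ times, and decide each fixed assertion by a majority vote
of the decodings. By Hoeffding's inequality and a union bound, all these
decisions are right with probability at least $2/3$. Together they determine
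$\aleph_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Use the worlds of Lemma~\ref{lem:cube}, and identify a set
$Z\subseteq\{0,1\}^\ell$ with the language $\{w_z:z\in Z\}$. We will always have
$\ell\le2k$. For (i), Lemma~\ref{lem:identify} makes it enough to show that a
procedure which identifies the oracle with probability $2/3$, using at most $q$
queries, has $q\ge2^{k^{\Omega(1)}}$.

\emph{Case (A).}
A \emph{cell} is a nonempty subset of the cube defined by $C$ linear equations
modulo $p$. The indicator of a cell is
\[
 \prod_{j=1}^{C}\bigl(1-(\lambda_j\cdot z-a_j)^{p-1}\bigr).
\]
On the cube this is a nonzero multilinear polynomial of degree at most $C(p-1)$.
Fix a monomial of largest degree. Under every setting of the variables outside
it, the polynomial remains nonzero. So every cell has density at least
$\rho=2^{-C(p-1)}$. The set on which an assertion is false is a union of cells.

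For (i), let $\ell=2k$ and let $Z$ consist of $k$ independent uniform points.
Fix the coins of the procedure. Consider its first $q$ queries when they are
answered according to the whole cube. An assertion true on the whole cube passes
for $Z$, and any other assertion passes with probability at most $(1-\rho)^k$.
Except with probability $q(1-\rho)^k$, the run on $Z$ therefore equals this
fixed run, and has a fixed output.

The oracle of $Z$ determines its affine hull over $\mathbb F_p$, since the
linear equations are expressible. This hull has dimension less than $k$, so it
contains fewer than $2^k$ points of the cube. A fixed output can be right only
if the first point of $Z$ falls in one fixed such hull, which has probability
less than $2^{-k}$. Averaging over the coins,
\[
 2/3\le q(1-\rho)^k+2^{-k},
\]
and so $q\ge2^{\Omega(k)}$.

For (ii), there are at most $p^{C(\ell+1)}$ cells. Let $\ell=\lfloor ck\rfloor$
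for a sufficiently small constant $c>0$. For large $k$ we have
$p^{C(\ell+1)}(1-\rho)^k<1$, so some set $Z$ of at most $k$ points meets every
cell. Every assertion that passes for $Z$ is true on the whole cube. All
$2^\ell$ worlds are compatible with $Z$.

\emph{Case (B).}
For (i), we adapt the adversary that \citet{angluin88} used for monotone
formulas. Let $\ell=2t$, and group the coordinates into $t$ pairs. A
\emph{transversal} is a point with exactly one $1$ in each pair. Let $Z_0$
consist of the points that have at most $C+2$ zeros, including both coordinates
of some pair. Then $|Z_0|\le t(2t+1)^C$. Choose the largest $t$ for which this
bound is less than $k$, so that $t=k^{\Omega(1)}$.

For each transversal $v$, the oracles of $Z_0$ and $Z_0\cup\{v\}$ differ. The
equation $\bigwedge_{i:v_i=1}z_i=0$ holds throughout $Z_0$ and is false at $v$.

We claim that an assertion passing for $Z_0$ is false at no more than $2^C$
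transversals. Let its truth depend on the conjunctions over $X_1,\dots,X_C$, and
suppose it is false at $v$. Let $X$ be the union of the $X_j$ whose conjunctions
are true at $v$. From each other $X_j$, choose a coordinate where $v$ is zero.
If $X$ missed some pair, we could place zeros exactly at that pair and at the
chosen coordinates. The resulting point of $Z_0$ would agree with $v$ on all $C$
conjunctions, and the assertion would not pass. So $X$ meets every pair. Since
$v$ is $1$ on $X$, the set $X$ is exactly the set of ones of $v$. There are at
most $2^C$ possible unions $X$, which proves the claim.

For fixed coins, the runs on $Z_0$ and $Z_0\cup\{v\}$ thus differ for at most
$q2^C$ of the $2^t$ transversals. For each $v$, both runs are correct, and hence
differ, with probability at least $1/3$. Therefore $q\ge2^{t-C}/3$.

For (ii), let $Z$ consist of the points with at most $C$ zeros. Then
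$|Z|\le(\ell+1)^C$, which is at most $k$ for some $\ell=k^{\Omega(1)}$. Given any
point and any $C$ conjunctions, keep one zero in each false conjunction and set
all other coordinates to $1$. This gives a point of $Z$ with the same values of
the conjunctions. Again all $2^\ell$ worlds are compatible with $Z$.
\end{proof}

\subsection{Discussion}

The lower bound survives a good deal of prior knowledge. In the hard languages,
the learner may know the meaning of every word that takes arguments, and a name
for every value. Its queries may be arbitrarily long. It is missing only the
referents of some names, which a grounded learner could read off in $O(nk)$
observations. The upper bound, by contrast, assumes no knowledge of any word.

Table~\ref{tab:examples} shows where some familiar logics fall.
Appendix~\ref{app:examples} verifies the entries, and shows that the criterion
can be checked in polynomial time. The mere presence of ``and'' and ``or'' is not
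enough. Add an error value that propagates through short-circuit connectives,
and emulation becomes hard. Add a way to catch the error, and it is easy again.

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
Polynomial time & $2^{k^{\Omega(1)}}$ queries\\
\midrule
Two values with $\wedge,\vee$ & Two values with $\wedge$\\
Two values with $\to$ & Two values with $\neg,\leftrightarrow$\\
Strong Kleene logic; any finite lattice & Weak Kleene logic\\
Short-circuit logic with errors and catch & Short-circuit logic with errors\\
$+,\times$ modulo a prime & $+,\times$ modulo $2^b$, $b\ge2$\\
Nonabelian finite simple groups & Nontrivial finite solvable groups\\
\bottomrule
\end{tabular}
\caption{The cost of emulating $\mathcal L(S)$ for some fixed logics $S$.}
\label{tab:examples}
\end{table}

\section{Towards Natural Language}\label{sec:nl}

Our theorems concern formal languages. We now consider which features of natural
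language they capture, and which they leave out.

\paragraph{Many Authors}
The worlds of $L$ can also be read as the idiolects of $k$ authors, with the
oracle reporting unanimous assent. Theorem~\ref{thm:list} allows these authors
to disagree about every word, including the logical vocabulary. Each articulate
idiolect appears on the learner's list, although no answer is ever attributed to
an author.

\paragraph{Presupposition}
Trivalent accounts of presupposition give a third value to a sentence whose
presupposition fails, and differ over how the connectives propagate it
\citep{beaver}. The dichotomy separates these accounts. The strong Kleene
connectives guarantee efficient emulation. The weak and the left-to-right
connectives do not. With those, it can be hard to discover which presuppositions
are satisfied together in some world.

\paragraph{Frequencies}
A corpus may reveal how widely an assertion is accepted. Let
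$\#_L(e,e'\mid\kappa)$ be the number of worlds of $L$ in which the two sides
agree. This oracle is much stronger than $\aleph_L$.

\begin{theorem}\label{thm:count}
Fix $r$. With queries to $\#_L$, the class of all languages with finitely many
finite worlds can be emulated in time polynomial in $n$, in
$D=\sum_{w\in L}|Y_w|$, and in the input lengths.
\end{theorem}

The proof is in Appendix~\ref{app:count}. It needs no condition on the
connectives. So a lower bound for yes-or-no assertions does not by itself limit
a learner that has access to accurate frequencies.

\paragraph{Size of the Model}
Theorem~\ref{thm:main} fixes the number of values and the arity bound, and the
degree of its polynomial grows quickly with them. The running time also grows
with the number of worlds, which may be very large for a human speaker. Words
act within one world, so attitude verbs and other operators that look across
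worlds are not covered.

\paragraph{Exactness and Queries}
Definition~\ref{def:emulation} asks for correctness on every assertion, and lets
the learner choose its queries. Our lower bounds do not rule out good average
accuracy on a corpus. Our upper bounds do not show that passive training finds
an emulator.

\section{Stepping Back}

There are two things one might ask of an ungrounded learner. It might track
which expressions are equivalent, or it might reconstruct the worlds that make
them so. The first appears to be the weaker demand, and this is what makes
emulation an attractive criterion in the debate begun by \citet{bk}.

\paragraph{Key Takeaways}
For the classes $\mathcal L(S)$, the two demands become feasible at the same
point. Yes-or-no assertions permit efficient emulation exactly when they confine
the worlds, up to renaming of values, to a polynomial list. Both happen exactly
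when the logic is articulate. Variable binding and unknown function words are no
obstacle on that side of the line. On the other side, grounding or frequency
information saves a superpolynomial number of queries.

\paragraph{Open Questions}
Is there a similar dichotomy for the existential oracle of \citet{mgss}, which
reports whether an assertion holds in some world? What changes when words can
look across worlds, or when a sample of passing assertions is supplied along
with the oracle? Finally, our lower bound uses variables to make the decoder
responsible for every assertion. The classification of efficient emulation for
languages without variables remains open.

\appendix

\section{Counting Oracles}\label{app:count}

The proof builds a linear basis, as in the learning of multiplicity automata
\citep{beimel,mw}. Those algorithms need counterexamples. We do not, because
counts are inner products and so reveal linear dependence directly.

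\begin{proof}[Proof of Theorem~\ref{thm:count}]
For a closed expression $e$, let $\phi(e)\in\{0,1\}^D$ concatenate the one-hot
encodings of its values in the worlds of $L$. Then
\[
 \#_L(e,e')=\langle\phi(e),\phi(e')\rangle .
\]
Each word $g$ acts multilinearly on these vectors. The coordinate $(w,a)$ of
$\phi(g(e_1,\dots,e_j))$ is the sum of $\prod_i\phi(e_i)_{(w,a_i)}$ over the
tuples $(a_1,\dots,a_j)$ that $g$ maps to $a$ in $w$.

Maintain a list $b_1,\dots,b_d$, initially empty, of expressions with linearly
independent vectors. Try every word on every tuple of listed expressions. If a
result is independent of the list, append it and repeat. Independence is tested
by a Gram determinant, whose entries are oracle answers. The list grows at most
$D$ times. Queries stay short because a context can bind each $b_i$ to a word
applied to earlier variables.

When the list stops growing, multilinearity and induction show that its span
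contains every $\phi(e)$. Solve the Gram systems to obtain the coordinates of
each $g(b_{i_1},\dots,b_{i_j})$ in this basis. Let $\mu_L(e)$ consist of $e$ and
these at most $nD^r$ coordinate vectors. The decoder evaluates the context and
both expressions by multilinearity, and accepts if their coordinates agree.
Every intermediate result expresses a $0/1$ vector in a basis of $0/1$ vectors,
so it has polynomial bit length by Cramer's rule.
\end{proof}

If $k$ is known, it is enough to have each query answered by an independent,
uniformly random world. Repeating the $j$th query $O(k^2\log(2j/\eta))$ times
and rounding recovers all counts with probability at least $1-\eta$.

\section{Examples}\label{app:examples}

\paragraph{Checking the Criterion}
Fix at most four inputs in $Y^2$. The tuples of values that definable binary
operations take on them are obtained by closing the two projection tuples and
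the constant tuples under the connectives. This closure has at most $|Y|^4$
elements. For fixed $r$, we can therefore find all logical pairs, and decide
whether $S$ is articulate, in time polynomial in the size of its tables.

\paragraph{Articulate Logics}
In a lattice, any two comparable values form a logical pair. If $a\not\le b$,
then $x\mapsto x\wedge a$ sends $a,b$ to such a pair, and the case $b\not\le a$
is symmetric. This covers $\{\wedge,\vee\}$ and strong Kleene logic. All
operations are definable from implication on two values, from $+$ and $\times$
in a prime field, and from multiplication in a nonabelian finite simple group
\citep{mr}.

\paragraph{Errors}
Take values $0,1,\bot$, with $\neg\bot=\bot$. A weak Kleene connective returns
$\bot$ if either argument is $\bot$. A short-circuit connective evaluates from
left to right, stops when the answer is settled, and returns $\bot$ if it meets
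$\bot$. In both logics, induction shows that every definable operation is either
constant or has an argument that forces the result $\bot$ whenever it equals
$\bot$. Hence $f(1,\bot)$ and $f(\bot,1)$ are equal, or one of them is $\bot$.
But no pair $c,\bot$ is logical, since that would need an operation with
$g(c,\bot)=g(\bot,c)=c$ and $g(\bot,\bot)=\bot$. Now add
$\mathrm{catch}(x,y)$, equal to $y$ if $x=\bot$ and to $x$ otherwise. For
$c\in\{0,1\}$, the operation $\mathrm{catch}(x,1-c)$ sends $c,\bot$ to the
logical pair $\{0,1\}$, so the logic becomes articulate.

\paragraph{Other Inarticulate Logics}
Disjunction is not definable from conjunction and constants. In each remaining
example, there is a nontrivial congruence on whose classes all definable
operations are affine maps of abelian groups. It is the total relation for
$\{\neg,\leftrightarrow\}$, congruence modulo $2^{b-1}$ for arithmetic modulo
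$2^b$, and the coset relation of a nontrivial abelian normal subgroup for a
solvable group. For related values $0,1$, the equation $F(0,0)=F(0,1)$ then
implies $F(1,0)=F(1,1)$, which rules out $\wedge$. Since $f(a,b)$ and $f(b,a)$
are related whenever $a$ and $b$ are, none of these logics is articulate.

\end{document}
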